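# Feedback Rounds and the Cost of Unknown Sparsity in Product Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a learner save when fewer blocks are active than it was told to expect? We study this in the product model of Peng and Yang, with $K$ blocks, $m$ nonbaseline labels per block, and at most $b$ blocks in each noisy query. The learner must have loss at most $\varepsilon$ with probability $1-e^{-h}$ whenever at most $s$ blocks are active, where $\log16\le h\le s$. We charge its expected cost on instances with $k\le s$ active blocks. Put $\rho=\sigma^2/\varepsilon^2$ for noise proxy $\sigma^2$, put $\beta=bs/K$, and suppose $\rho sh\ge b$. The optimal number of settings has order $Km\rho(k^2+sh)$. Up to logarithms, the optimal number of readings is $(Km/b)\rho(k^2+sh+\beta k)$. We also determine, up to logarithms, the factor by which $B$ batches must exceed this reading cost at some $k$. It is $(s/h)^{1/(2^B-1)}$ at $\beta=\sqrt{sh}$ and $(s/h)^{1/B}$ at $\beta=s$. With known sparsity, the corresponding factor is an iterated logarithm. The lower bounds hold at every positive noise level. They use one hard prior that has a sparse imitation at every reading budget.

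## 1. Introduction

Suppose a thousand labels have the same small positive effect. If they lie in a thousand different blocks, the final assignment can use all of them. If they lie in ten blocks, it can use only ten, and ignoring them may be harmless. The direct way to tell the cases apart is to find two such labels in one block. A query contains only one label of each block, so widening it does not speed up that search.

Peng and Yang [1] study $K$ blocks with $m$ nonbaseline labels each and queries of width at most $b$. Their learner is told that at most $s$ blocks are active. Write $\rho=\sigma^2/\varepsilon^2$ and $h=\log(1/\delta)\le s$. On their benchmark $K=s^2$, $b\le s$, the minimax reading cost is $(Km/b)\rho s^2$ times an iterated logarithm, which disappears after about $\log^*s$ batches. This cost is quadratic in the bound $s$, so a cautious bound is expensive. We determine how far the cost can be lowered on instances with only $k\le s$ active blocks, while the guarantee is kept for all $s$-sparse instances. The case $s=K$ is a learner with no knowledge of sparsity.

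Let $\beta=bs/K$ and assume $\rho sh\ge b$. Theorem 1 shows that the best reading cost at sparsity $k$ is, up to logarithms,
$$
\frac{Km}{b}\,\rho\,F(k),\qquad F(k)=k^2+sh+\beta k .
$$
The first term pays for choosing labels in the active blocks. The other two pay for confirming that the remaining blocks can be ignored. The last contributes $m\rho sk$ readings whatever the capacity, and it has no counterpart in the setting cost.

With unrestricted feedback, one algorithm attains this cost for all $k$. How much is lost with $B$ batches? A learner that has taken $(Km/b)\rho V$ readings cannot in general exclude sparsity near $V/\beta$. Its next batch must therefore be affordable at that sparsity. Theorem 2 turns this constraint into upper and lower bounds that agree up to logarithms.

The benchmark of [1] lies on two boundaries of the resulting picture. Take $K=d^2$, $b\le d$ and $d$ active blocks, but withhold the sparsity, so that $s=K$. Assume $\rho Kh\ge b$. The optimal reading cost is then $\Theta((Km/b)\rho d^2h)$, which has the known-sparsity order exactly when $h$ is bounded. Next fix $\delta$ and take $b=d$. To stay within a factor $R$ of the known-sparsity cost at every $k\ge d$, a $B$-batch learner needs $R\ge K^{1/(2^B-1)}$ up to logarithms. Even polylogarithmic $R$ then requires $(1-o(1))\log_2\log K$ batches.

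### 1.1 Related work

The model and its worst-case costs are due to Peng and Yang [1]. Lemma 4 adapts their comparison with an empty group, and Lemma 5 is their confidence bound at the zero instance. Lemma 9 extends their Hadamard packing and rank elimination, which build on [12, 13].

The closest statistical result is that of Carpentier and Verzelen [2], who find the sharp separation rates for testing the sparsity of a Gaussian mean. For $m=1$, $b=s=K$ and a fixed orthogonal design, their rate corresponds to our term $\beta k$, with a precise logarithm. Our bound covers adaptive pooled queries and any number of labels. The batch theorem also requires a single alternative that is hard at all budgets together. Moment matching goes back to Lepski, Nemirovski, and Spokoiny [3]. The opening example is a form of the distinct-elements problem [4]. Wu and Yang [5] survey these methods, including Gauss quadrature of mixing laws.

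Nickl and van de Geer [6] relate adaptive confidence sets in sparse regression to testing. Zhu, Katz-Samuels, and Nowak [7] study model selection in linear pure exploration and observe that a verified answer can cost as much as in the largest model. Maiti, Xu, and Jamieson [8] use repeated random sign directions to estimate the value of a region more cheaply than its best action. Our test uses the same device.

Exponents involving $1/B$ and $1/(2^B-1)$ occur in batched regret minimization [9, 10]. Tuynman and Degenne [11] bound the batches needed to adapt to unknown gaps in pure exploration. Here the accuracy is fixed, and the query width decides which exponent applies.

## 2. Model and performance criteria

An assignment $x\in\{0,\dots,m\}^K$ gives each block a label, with $0$ the baseline. A query is an assignment with at most $b$ nonbaseline labels. Its reading is
$$
\mu_0+\sum_{i=1}^K\theta_{i,x_i}+\xi,\qquad \theta_{i,0}=0 .
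$$
The intercept and effects are unknown real numbers. Conditionally on earlier readings and on the learner's random choices so far, the noise satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$ is known. A cell is a pair $(i,a)$ with $a\ne0$. A block is active if one of its cells has a nonzero effect. Let $\mathcal S_k$ be the set of instances with at most $k$ active blocks.

The learner stops almost surely and returns an assignment $\widehat x$ of any width. Its loss is $\sum_i(\max_a\theta_{i,a}-\theta_{i,\widehat x_i})$. It is *PAC* if the loss is at most $\varepsilon$ with probability at least $1-\delta$, for every instance in $\mathcal S_s$ and every admissible noise law. A $B$-batch learner fixes the length and queries of each batch before seeing any reading from it. Batches may be empty.

Let $T$ count readings. Let $C_T\le bT$ count settings, meaning nonbaseline labels summed over all queries. For a given learner, $T(k)$ and $C(k)$ are the suprema of $\mathbb ET$ and $\mathbb EC_T$ over $\mathcal S_k$ and all admissible noise laws. Their infima over PAC learners are $T^*(k)$ and $C^*(k)$. The case $k=s$ is the one treated in [1].

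Throughout, $m\ge1$, $1\le b,s\le K$, and $\log16\le h=\log(1/\delta)\le s$. Set
$$
N=Km,\quad n_b=\frac Nb,\quad H=\log(es),\quad \rho=\frac{\sigma^2}{\varepsilon^2},\quad \beta=\frac{bs}{K},\quad F(k)=k^2+sh+\beta k .
$$
The upper bounds assume
$$
\rho sh\ge b. \tag{1}
$$
This holds for all sufficiently small $\varepsilon$. It holds at every capacity when $s=K$ and $\sigma\ge\varepsilon$. The lower bounds do not use (1), and they hold for independent Gaussian noise with $\mu_0=0$. Constants $c,C$ and implied constants are absolute unless other parameters are declared fixed.

## 3. Main results

**Theorem 1 (Cost on sparser instances).** *For $0\le k\le s$,*
$$
C^*(k)\ge cN\rho(k^2+sh),\qquad T^*(k)\ge c\,n_b\rho\Big(k^2+sh+\frac{\beta k}{H^8}\Big).
$$
*Assume (1). For each $k$, some PAC learner has both $C(k)=O(N\rho(k^2+sh))$ and $T(k)=O(n_b\rho F(k))$. There is also one PAC learner with $T(k)=O(n_b\rho F(k))$ for all $k$.*

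The reading bounds agree up to constants whenever $\beta=O(\sqrt{sh})$. To measure the effect of a batch limit, define the overhead
$$
R_B^*=\inf\ \max_{0\le k\le s}\frac{T(k)}{n_b\rho F(k)},
$$
where the infimum is over $B$-batch PAC learners. For $r\ge1$ consider the sequence
$$
V_1=r\,sh,\qquad V_{j+1}=r\max\{V_j,(V_j/\beta)^2\}. \tag{2}
$$
Let $r_B$ be the least $r\ge1$ for which $V_B\ge s^2$.

The sequence is nondecreasing, so it follows the linear branch up to some index $t$ and the quadratic branch afterwards. Switching at any other index gives no larger value. Hence $V_B=\max_{t\le B}(\beta^2/r)(r^{t+1}sh/\beta^2)^{2^{B-t}}$, and
$$
r_B=\max\left\{1,\ \min_{1\le t\le B}\left[\frac{s^2}{\beta^2}\Big(\frac{\beta^2}{sh}\Big)^{2^{B-t}}\right]^{1/((t+1)2^{B-t}-1)}\right\}. \tag{3}
$$

**Theorem 2 (Cost of limited feedback).** *For every $B\ge1$, we have $R_B^*\ge c\,r_B/H^{17}$. Under (1), we also have $R_B^*\le C(r_B+H^2)\log(eN)$.*

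Formula (3) gives $r_B=(s/h)^{1/(2^B-1)}$ at $\beta=\sqrt{sh}$, and $r_B=(s/h)^{1/B}$ at $\beta=s$.

**Corollary 3 (Three capacity regimes).** *Fix $\delta$, $\alpha\in[0,1]$ and $a>3$. Suppose that $\beta=\Theta(s^\alpha)$, that $N\le s^{O(1)}$, and that (1) holds. For large $s$, the least $B$ with $R_B^*\le H^a$ is*
$$
\begin{cases}
1+\left\lceil\log_2\dfrac{2-2\alpha}{1-2\alpha}\right\rceil,&\alpha<1/2,\\[2mm]
\log_2(H/\log H)+O(1),&\alpha=1/2,\\[1mm]
\Theta(H/\log H),&\alpha>1/2.
\end{cases}
$$

*Proof.* By Theorem 2, the condition $r_B\le H^2$ is sufficient and $r_B=O(H^{a+17})$ is necessary. Changing $\beta$ by a constant factor changes (3) by a constant factor, uniformly in $B$. This settles $\alpha=1/2$.

For $\alpha<1/2$ only the quadratic branch occurs. Then $r_B$ is bounded if $(1-2\alpha)2^{B-1}\ge2-2\alpha$, and grows as a power of $s$ otherwise. For $\alpha>1/2$ the sequence is geometric until it passes $\beta^2$, so $(\beta^2/(sh))^{1/B}\le r_B\le(s/h)^{1/B}$. ∎

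Section 4 proves the lower bounds and Section 5 the upper bounds.

## 4. Where the polynomial factors enter

In this section the noise is independent $N(0,\sigma^2)$ and $\mu_0=0$. We collect the learner's randomness in a seed.

### 4.1 A heavy-tailed prior that is expensive to solve

For $A\ge1$, let $\pi_A$ be the law on $[1,A]$ with
$$
\pi_A((x,\infty))=\frac1{2x}\qquad(1\le x<A).
$$
It has mass at least $1/2$ at $1$, density $1/(2x^2)$ on $(1,A)$, and mean $1+\frac12\log A$.

Put $\Delta=256\varepsilon/s$. For $0\le x\le m$ and $y\ge0$, define a law $Q_{x,y}$ for one block. Its $m$ effects are independent. Each is zero with probability $1-x/(2m)$, and otherwise equals $\pm\Delta\sqrt y$ with a fair sign. Thus $x$ governs the number of nonzero labels and $y$ their size.

Fix $s$ disjoint groups of $\lfloor K/s\rfloor$ blocks. Independently in each group, choose one block uniformly, draw independent $X\sim\pi_{\min(m,s)}$ and $Y\sim\pi_s$, and draw that block from $Q_{X,Y}$. All other blocks are zero. This defines a prior $\Pi$ on $\mathcal S_s$.

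**Lemma 4 (Cost under the prior).** *With $c_0=2^{-21}$, every PAC learner satisfies $\mathbb P_\Pi\{C_T>c_0N\rho s^2\}\ge1/128$. The only condition needed on $\delta$ is $\delta\le1/16$.*

*Proof.* Call a group *simple* if it has exactly one nonzero cell and that cell has magnitude $\Delta$. This has probability $q\ge\frac14\cdot\frac12(1-\frac1{2m})^{m-1}\ge\frac1{16}$. Given that the group is simple, the cell and its sign are uniform. A group is entirely zero with probability at least $\frac12(1-\frac1{2m})^m\ge\frac14$.

Modify the learner to stop and return baseline just before it would exceed $c_0N\rho s^2$ settings. Let $C_g$ count the modified learner's settings in group $g$. Then
$$
\sum_g\mathbb E[C_g\mid g\text{ is zero}]\le4c_0N\rho s^2 .
$$
The groups contain at least $N/2$ cells. So a uniform cell among them receives at most $8c_0\rho s^2$ settings in expectation when its group is zero.

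Compare that zero group with one in which this cell has effect $\pm\Delta$, with the other groups drawn from the prior. By the chain rule, the average Kullback–Leibler divergence from the first law to the second is at most $8c_0\rho s^2\Delta^2/(2\sigma^2)=1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Say that the learner errs on the cell if it omits the cell when the sign is positive, or selects it when the sign is negative. With the group zero and an independent fair sign, this has probability $1/2$. The number $Z$ of errors in simple groups therefore has $\mathbb EZ\ge qs/4$.

Each error loses $\Delta$. If the original learner succeeds within the cap, then $Z\le\varepsilon/\Delta\le qs/16$. It fails with probability at most $\delta$ on each instance, and $Z$ never exceeds the number of simple groups. Hence
$$
qs/4\le qs/16+\delta qs+s\,\mathbb P_\Pi\{C_T>c_0N\rho s^2\}.
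$$
The last probability is at least $q/8\ge1/128$. ∎

**Lemma 5 (Cost at zero, from [1]).** *Every PAC learner has $\mathbb E_0C_T\ge N\rho sh/18$ on the zero instance.*

*Proof.* Let $v$ have one uniform cell in each of $s$ uniformly chosen blocks, with independent values $\pm3\varepsilon/s$. The losses of any assignment under $v$ and $-v$ add to $3\varepsilon$. So one of the two failure events has probability at least $1/2$ on the zero instance. The divergence from zero to $\pm v$ is the same for both signs, and data processing bounds it below by $\frac12\log\frac1{4\delta(1-\delta)}\ge h/4$. Averaged over $v$, this divergence equals $9\,\mathbb E_0C_T/(2N\rho s)$. ∎

### 4.2 What a fixed number of readings reveals about one block

Fix a learner, an integer $\tau\ge1$, and an event $E$ determined by the seed and the first $\tau$ readings. Pad shorter runs with baseline queries. Fix all effects outside one block, and let $f(x,y)$ be the probability of $E$ when that block is drawn from $Q_{x,y}$. Put $\gamma=\tau\Delta^2/(2\sigma^2)$.

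**Lemma 6 (Exponential type).**

1. *For fixed $x\in[0,m]$, the function $f(x,\cdot)$ extends to an entire function with $|f(x,y)|\le e^{\gamma|y|}$.*
2. *For fixed $y\ge0$, the function $f(\cdot,y)$ extends to an entire function with $|f(x,y)|\le e^{\gamma y|x|/m}$.*

*Proof.* Let $\mathbb E_0$ now refer to the instance in which this block is zero. Let $q_a$ count the readings that use its label $a$, and let $\sigma W_a$ be the sum of their noises. A query uses one label of the block, so $\sum_aq_a\le\tau$.

Put $\lambda=\Delta\sqrt y/\sigma$. For $\zeta\in\{0,\pm1\}^m$, the effects $\Delta\sqrt y\,\zeta$ have likelihood ratio
$$
\Lambda_\zeta(\lambda)=\exp\sum_a\big(\lambda\zeta_aW_a-\lambda^2\zeta_a^2q_a/2\big).
$$
For complex $\lambda$ we have $|\Lambda_\zeta(\lambda)|\le\Lambda_\zeta(\operatorname{Re}\lambda)\,e^{|\lambda|^2\tau/2}$. Thus $f=\mathbb E_\zeta\mathbb E_0[\mathbf 1_E\Lambda_\zeta(\lambda)]$ is entire in $\lambda$ and bounded by $e^{|\lambda|^2\tau/2}$. It is even because $\zeta$ is symmetric, so it is entire in $y$. This proves the first claim.

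For the second, take $\lambda$ real and average over the independent coordinates of $\zeta$:
$$
f=\mathbb E_0\Big[\mathbf 1_E\prod_a\Big(1+\frac{x}{2m}Z_a\Big)\Big],\qquad Z_a=e^{-\lambda^2q_a/2}\cosh(\lambda W_a)-1 .
$$
This is a polynomial in $x$. Since $Z_a\ge-\lambda^2q_a/2$, we have $|Z_a|\le Z_a+\lambda^2q_a$. The product is therefore bounded in modulus by
$$
\Phi=\prod_a\Big(1+\frac{|x|}{2m}(Z_a+\lambda^2q_a)\Big).
$$
Follow $\Phi$ as the readings arrive. It starts at one, and every factor stays at least one. A reading changes at most one factor, and which one is decided before the reading. Each $Z_a$ is a martingale, so that factor increases by $|x|\lambda^2/(2m)$ in conditional mean. Therefore
$$
\mathbb E_0\Phi\le\big(1+|x|\lambda^2/(2m)\big)^\tau\le e^{\gamma y|x|/m}.\qquad∎
$$

Neither bound depends on $b$ or on the use of feedback.

### 4.3 A sparse imitation at every budget

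The next lemma moves most of the mass of $\pi_A$ to zero while nearly preserving the mean of every function of small exponential type.

**Lemma 7 (Quadrature with an atom at zero).** *Let $X\sim\pi_A$ have mean $\bar x$. Let $\kappa>0$, and let $J\ge1$ be an integer. There is a random variable $X'\in[0,A]$ with mean $\bar x$ such that*
$$
\mathbb P\{X'\ne0\}\le9\bar x^2J^2(\kappa+1/A),\qquad |\mathbb Ef(X)-\mathbb Ef(X')|\le6\cdot4^{-J}
$$
*for every entire $f$ with $|f(z)|\le e^{\kappa|z|}$.*

*Proof.* Put $A'=\min\{A,1/(2\kappa)\}$, so that $1/A'\le2(\kappa+1/A)$. If $A'<2$, take $X'=X$.

Otherwise let $\nu(dx)=x\,\pi_A(dx)$ on $[1,A']$. This measure has mass at most $\bar x$, and $x\,\nu(dx)\ge dx/2$ on $(1,A')$. Gauss quadrature [14, Section 3.4] gives nodes $x_1,\dots,x_J\in(1,A')$ and positive weights $\omega_l$ with
$$
\int P\,d\nu=\sum_l\omega_lP(x_l)\qquad(\deg P\le2J-1).
$$
The polynomial $P(x)=\big(1-\prod_l(1-x/x_l)^2\big)/x$ has degree $2J-1$. It equals $1/x_l$ at each node and is at most $1/x$ for $x>0$. Hence $\sum_l\omega_l/x_l\le\pi_A([1,A'])$.

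Define the law of $X'$ by leaving $\pi_A$ unchanged above $A'$, placing mass $\omega_l/x_l$ at $x_l$, and placing the remaining mass at zero. The old and new measures on $[0,A']$ have equal moments of orders $0,\dots,2J$. By Cauchy's estimate, the $j$th Taylor coefficient of $f$ has modulus at most $e\kappa^j$. The remainder after degree $2J$ is thus at most $e4^{-J}$ on $[0,A']$. This gives the second bound.

It remains to keep the nodes away from zero. Expansion in Legendre polynomials and Cauchy–Schwarz give $\max_IL^2\le(J^2/|I|)\int_IL^2dx$ for any interval $I$ and any polynomial $L$ of degree below $J$. Take $I=[1,A']$ and $L=\prod_{l'\ne l}(x-x_{l'})$. Exactness of the quadrature gives
$$
x_l=\frac{\int xL^2\,d\nu}{\int L^2\,d\nu}\ge\frac{\frac12\int_IL^2dx}{\bar x\max_IL^2}\ge\frac{A'}{4\bar xJ^2}.
$$
Since $\sum_l\omega_l\le\bar x$, we obtain $\mathbb P\{X'\ne0\}\le4\bar x^2J^2/A'+1/(2A')$. This gives the first bound. ∎

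**Proposition 8 (Sparse imitation).** *There is an absolute constant $C_1$ such that, for every $\tau\ge0$, some prior $\Pi_\tau$ on $\mathcal S_{k(\tau)}$, where*
$$
k(\tau)=\min\Big\{s,\ \Big\lceil C_1H^8\Big(1+\frac{\tau}{m\rho s}\Big)\Big\rceil\Big\},
$$
*satisfies $|\mathbb P_\Pi(E)-\mathbb P_{\Pi_\tau}(E)|\le e^{-10H}$ for every learner and every event $E$ determined by its seed and first $\lfloor\tau\rfloor$ readings.*

*Proof.* For $\tau<1$ use the zero instance. Otherwise we may assume that $\tau$ is an integer. Put $J=\lceil10H\rceil$ and $D=9H^2J^2$. Both $X$ and $Y$ have mean at most $H$.

In one group, first replace $Y$ by the variable $Y'$ of Lemma 7 with $\kappa=\gamma$. Then, given $Y'=y>0$, replace $X$ by the variable $X'$ of that lemma, with $\kappa$ equal to $\gamma y/m$ rounded up to a power of two. If $Y'=0$, set $X'=0$.

Condition on the other groups and on the chosen block. By Lemmas 6 and 7, each replacement changes the probability of $E$ by at most $6\cdot4^{-J}$. Treating the groups in turn changes it by at most $12s4^{-J}$.

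The groups remain independent, and a group can be nonzero only if $X'Y'\ne0$. We have $\mathbb P\{Y'\ne0\}\le D(\gamma+1/s)$ and $\mathbb EY'\le H$. Therefore
$$
\mathbb P\{X'Y'\ne0\}\le D\,\mathbb E\Big[\mathbf 1_{\{Y'\ne0\}}\Big(\frac{2\gamma Y'}m+\frac1m+\frac1s\Big)\Big]\le CH^8\Big(\frac\gamma m+\frac1s\Big).
$$
Since $s\gamma/m=2^{15}\tau/(m\rho s)$, the number of active blocks is binomial with mean at most $CH^8(1+\tau/(m\rho s))$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ once $t$ is at least six times its mean. For large $C_1$, the count thus exceeds $k(\tau)$ with probability at most $2^{-20H}$.

Let $\Pi_\tau$ be the modified prior conditioned on $\mathcal S_{k(\tau)}$. The total error is at most $12s4^{-J}+2^{-20H}\le e^{-10H}$. ∎

### 4.4 How quickly batches can grow

Lemma 4 and the inequality $C_T\le bT$ give the implication
$$
\mathbb P_\Pi\{T>\tau\}<1/128\quad\Longrightarrow\quad\tau>c_0n_b\rho s^2 . \tag{4}
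$$

*Proof of the lower bounds in Theorem 1.* A PAC learner is also correct on $\mathcal S_k$. Lemma 4 with $k$ in place of $s$ gives $C(k)\ge cN\rho k^2$. Lemma 5 gives $C(k)\ge N\rho sh/18$. Dividing by $b$ gives the first two reading terms.

For the third, assume $T(k)$ is finite and put $\tau=256\,T(k)$. The event $\{T>\tau\}$ is determined by the seed and the first $\lfloor\tau\rfloor$ readings.

If $k(\tau)\le k$, Markov's inequality under $\Pi_\tau$ and Proposition 8 give $\mathbb P_\Pi\{T>\tau\}\le1/256+e^{-10H}<1/128$. Then (4) gives $\tau>c_0n_b\rho s^2\ge c_0n_b\rho\beta k$.

If $k(\tau)>k$, then $\tau+m\rho s\ge m\rho sk/(C_1H^8)$. Here $m\rho s=n_b\rho\beta\le n_b\rho sh\le18\,T(k)$, so again $T(k)\ge c\,n_b\rho\beta k/H^8$. ∎

*Proof of the lower bound in Theorem 2.* Consider a $B$-batch PAC learner with $T(k)\le Rn_b\rho F(k)$ for all $k$. Lemma 5 gives $R\ge1/18$. If $B>2H$, then $r_B\le s^{1/B}<2$ and the claim follows. Assume $B\le2H$.

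For $V\ge0$, the definition of $k(\tau)$ gives
$$
F\big(k(n_b\rho V)\big)\le C_2H^{16}\max\{sh,\,V,\,(V/\beta)^2\} \tag{5}
$$
with an absolute $C_2\ge1$. Take the sequence (2) with $r=256C_2BH^{16}R$. Put $V_0=0$ and $\tau_j=n_b\rho V_j$. Let $T_j$ count the readings in the first $j$ batches, and set
$$
E_j=\{T_j\le\tau_j,\ T_{j+1}>\tau_{j+1}\},\qquad0\le j<B .
$$
The length of batch $j+1$ is chosen before that batch is read. So $E_j$ is determined by the seed and the first $\lfloor\tau_j\rfloor$ readings. Proposition 8, Markov's inequality under $\Pi_{\tau_j}$, and (5) give
$$
\mathbb P_\Pi(E_j)\le e^{-10H}+\frac{R\,F(k(\tau_j))}{V_{j+1}}\le e^{-10H}+\frac1{256B}.
$$
All these bounds concern the same prior $\Pi$, so they can be added. If $T>\tau_B$, some $E_j$ occurs. Hence $\mathbb P_\Pi\{T>\tau_B\}<1/128$, and (4) gives $V_B>c_0s^2$.

Replacing $r$ by $r/c_0$ multiplies $V_B$ by at least $1/c_0$. Thus $r_B\le r/c_0\le CH^{17}R$. ∎

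## 5. Confirming sparsity with legal queries

Assume (1), and let the noise be any admissible law. All guarantees below hold conditionally on the history before a procedure starts.

Put $w_i=\max_a|\theta_{i,a}|$, with decreasing rearrangement $w_{(1)}\ge\dots\ge w_{(K)}$. Call an instance *$k$-concentrated* if
$$
\sum_{i>1600k}w_{(i)}\le\varepsilon/4 .
$$
The learner will test for this property and then choose labels at the precision suited to sparsity $k$.

### 5.1 Selecting from lists of contrasts

A *contrast* is an ordered pair of assignments. Its value is the difference of their mean readings. Its support is the set of blocks in which either assignment leaves baseline. A *bundle* is a collection of lists of contrasts such that any choice of one contrast per list has disjoint supports of total size at most $b$.

**Lemma 9 (Selection).** *Consider $I$ bundles, each with at most $p$ lists of $M\ge2$ contrasts, and let $v>0$. With $O(IM(p+\sigma^2/v))$ readings, one can select a member of each list and report an estimate of the list's maximum value, with the following guarantee.*

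*Let $d_i$ be the shortfall of the selected value in list $i$ from the maximum, plus the absolute error of the report. For any $u\ge1$ and any set $S$ of at most $u$ lists fixed beforehand,*
$$
\mathbb P\Big\{\sum_{i\in S}d_i>C_3u\sqrt v\Big\}\le e^{-u},
$$
*where $C_3$ is absolute. One batch gives the same guarantee with $O(\log M)$ times as many readings.*

*Proof.* Take one contrast from each list of a bundle. Assign them distinct columns of a Hadamard matrix $U$ of order $P=2^{\lceil\log_2p\rceil}$. For each row, make one query from the first assignments of the contrasts with sign $+$ and the second assignments of those with sign $-$. Make a second query with the roles reversed, and subtract the readings. Average $q$ repetitions and apply $U^\top/P$.

By orthogonality, the result is the vector of true values plus an error vector $e$. Any linear form $\langle\lambda,e\rangle$ has noise coefficients with squared sum $2\|\lambda\|_2^2/(Pq)$. For $q=\lceil2\sigma^2/(Pv')\rceil$, it is therefore sub-Gaussian with proxy $v'\|\lambda\|_2^2$. The same bound holds across several such measurements planned together. We call this measuring at precision $v'$. It costs at most $4p+4\sigma^2/v'$ readings for each bundle and list position.

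For one batch, use precision $v/\log(2M)$, and select and report the largest estimate. Then $d_i\le3\max_a|e_{ia}|$. The sum of these maxima over $S$ is the maximum of at most $(2M)^u$ linear forms, each with proxy at most $uv/\log(2M)$. A union bound puts it below $2u\sqrt v$ with probability at least $1-e^{-u}$.

With feedback, stage $j$ has $M_j=\lceil M2^{1-j}\rceil$ members per list. Measure them at precision $v_j=(2/3)^jv$ and keep the $\lceil M_j/2\rceil$ largest estimates. Stop after the first stage with $M_j=1$, and report its estimate. Since $M_j\le4M2^{-j}$, the costs sum to the stated bound.

Let $a_i$ be the best current member of list $i$. If it is discarded, every survivor has an estimate at least as large. Averaging over the survivors shows that the best retained value falls by at most
$$
|e_{ia_i}|+\frac2{M_j}\sum_a|e_{ia}| .
$$
This expression also bounds the estimation error in the last stage. Summed over $S$, its first term is a maximum of at most $2^u$ forms with proxy $uv_j$. Its second is a maximum of at most $2^{uM_j}$ forms with proxy $4uv_j/M_j$. Given the past, the total is at most $3\sqrt{2uv_j(2u+j+1)}$, except with probability $2e^{-u-j-1}$. Summing over $j$ proves the claim. ∎

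Define **Search**$(k)$ by applying Lemma 9 with one list per block. The list compares each of the $m+1$ labels with baseline. Use bundles of at most $b$ blocks, with $\sqrt v=\varepsilon/(3200C_3k)$, and return the selected labels.

Suppose the instance is $k$-concentrated. Let $S$ consist of the $\min(K,1600k)$ blocks with largest $w_i$, and take $u=1600k$. With probability at least $1-e^{-1600k}$, these blocks lose at most $\varepsilon/2$ in total. Any other block loses at most $2w_i$, so the whole loss is at most $\varepsilon$. By (1), the number of readings on every path is
$$
O\big(n_b(b+\rho k^2)\big)=O\big(n_b\rho(k^2+sh)\big). \tag{6}
$$

### 5.2 A test based on random pools

Put $k_0=\min\{\sqrt{sh},\,sh/\beta\}$. Then $h\le k_0\le s$ and $sh\le k_0^2+\beta k_0\le2sh$.

**Lemma 10 (Sparsity test).** *For an integer $k\ge k_0$ and $u\ge h$, there is a procedure* **Test**$(k,u)$ *with these properties.*

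1. *It accepts each instance in $\mathcal S_k$ with probability at least $1-e^{-u}$.*
2. *It rejects each instance in $\mathcal S_s$ that is not $k$-concentrated with probability at least $1-e^{-u}$.*
3. *On every path it uses $O(n_b\rho(su+\beta k))$ readings and $O(N\rho su)$ settings.*

*A one-batch version costs $O(\log(eN))$ times as much.*

*Proof.* If $1600k\ge s$, accept without reading. Otherwise use the scales $t=1600k\cdot2^j<s$, for $j\ge0$, and put
$$
\Delta_t=\frac{\varepsilon}{32\,t^{3/4}s^{1/4}} .
$$
On $\mathcal S_s$ we have $\sum_{i>1600k}w_{(i)}\le\sum_tt\,w_{(t)}$, whereas $\sum_tt\Delta_t<\varepsilon/4$. An instance that is not $k$-concentrated therefore has $w_{(t)}\ge\Delta_t$ at some scale.

*Design.* Set
$$
g_0=\Big\lfloor\frac K{10k}\Big\rfloor\ge\frac K{20k},\qquad g=\min(b,g_0),\qquad p=\max\big\{1,\lfloor\min(u,b/g_0)\rfloor\big\}.
$$
Then $pg\le b$, $pg_0\le K$, and $pg\ge c\min(b,uK/k)$. At scale $t$ put
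$$
\mu_t=\frac{gt}{2N},\quad M_t=\Big\lceil\frac{600}{\min(1,\mu_t)}\Big\rceil,\quad z_t=\frac{\Delta_t}2\sqrt{\max(1,\mu_t)},\quad u_t=u+2+\log_2\frac st .
$$
Choose a multiple $L_t$ of $p$ in $[200u_t,201u_t]$. Draw $L_t/p$ independent uniform permutations of the blocks. From each, take the first $p$ consecutive segments of length $g_0$. We call these segments pools.

Each pool receives a list of $M_t$ independent contrasts. To draw one, choose $g$ distinct blocks of the pool uniformly. Give each a uniform nonbaseline label, and place it in the first or second assignment by a fair coin. The lists from one permutation form a bundle.

Apply Lemma 9 with $\sqrt v=z_t/(20C_3)$ and with $S$ consisting of all $L_t$ lists. Except with probability $e^{-L_t}$, at most $L_t/10$ reports have error $z_t/2$ or more. Reject if, at some scale, at least half the reports reach $z_t/2$.

We use the following concentration fact. The numbers of blocks that the pools draw from a fixed set are negatively associated [15]. Hoeffding's inequality therefore applies to their indicators of exceeding a threshold, and also to their indicators of falling below one [16]. Such a count of pools exceeds its mean by more than $L_t/20$ with probability at most $e^{-L_t/200}\le e^{-u_t}$.

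*Acceptance.* On $\mathcal S_k$, a pool contains an active block with probability at most $1/10$. Every contrast in any other pool has value zero. Except with probability $2e^{-u_t}$, at most $0.15L_t+0.1L_t$ reports reach $z_t/2$. The first property follows because $\sum_t2e^{-u_t}\le e^{-u}$.

*Rejection.* Suppose $w_{(t)}\ge\Delta_t$. Mark one cell of magnitude at least $\Delta_t$ in each of $t$ blocks. The number of these blocks in a pool has mean $g_0t/K\ge80$ and variance at most its mean. Call the pool *rich* if this number is at least half its mean. By Chebyshev's inequality, a pool is rich with probability at least $0.95$.

Fix a rich pool, and let $Z$ count the marked cells in one contrast. Then $\mathbb EZ\ge\mu_t$. The indicators forming $Z$ have nonpositive covariances, so $\operatorname{Var}Z\le\mathbb EZ$. By the Paley–Zygmund inequality and integrality, $Z\ge\frac12\max(1,\mu_t)$ with probability at least $\frac18\min(1,\mu_t)$.

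Given its cells, the value of the contrast is a Rademacher sum with variance at least $Z\Delta_t^2$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund and symmetry, it reaches $\Delta_t\sqrt{Z/2}$ with probability at least $1/24$. A contrast thus has value at least $z_t$ with probability at least $\min(1,\mu_t)/192$. The list maximum reaches $z_t$ with probability at least $0.95$, independently across rich pools once the pools are fixed.

Except with probability $3e^{-u_t}\le e^{-u}$, three bounds now hold. At most $0.1L_t$ pools are not rich, at most $0.1L_t$ rich pools have maximum below $z_t$, and at most $0.1L_t$ reports have error $z_t/2$ or more. At least $0.7L_t$ reports then reach $z_t/2$, and the test rejects.

*Cost.* We have $M_t\sigma^2/z_t^2=O(\sigma^2/(\mu_t\Delta_t^2))=O(N\rho\sqrt{st}/g)$. The terms involving $\sigma^2$ in Lemma 9 therefore sum to
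$$
O\Big(\sum_t\frac{u_tN\rho\sqrt{st}}{pg}\Big)=O\Big(\frac{N\rho su}{pg}\Big)=O\big(n_b\rho(su+\beta k)\big)
$$
readings. Each query has width at most $pg$, so these terms contribute $O(N\rho su)$ settings.

The remaining terms total $O(\sum_tu_t(1+N/(gt)))$ readings. From $k\ge k_0$ we get $t\ge1600h$ and $gk\ge\min(bk,K/20)\ge\sqrt{sh}/20$. The total is thus
$$
O\Big(u\log^2\frac sh+\frac{N(u+\log(s/h))}{\sqrt{sh}}\Big)=O\Big(\frac{Nu}h\Big).
$$
By (1), this is $O(n_b\rho su)$ readings, and hence $O(N\rho su)$ settings. Finally $M_t=O(N)$, which gives the one-batch bound. ∎

### 5.3 Scheduling the tests

Given an integer $k_1\ge k_0$, use the levels $k_j=2^{j-1}k_1$, ending at the first with $1600k_j\ge s$. There are at most $2H$ levels, and the last always accepts. At every level, Search fails on a concentrated instance with probability at most $e^{-1600h}\le\delta/2$.

*Proof of the upper bounds in Theorem 1.* Run Test$(k_j,h+j+1)$ for $j=1,2,\dots$. At the first acceptance, run Search$(k_j)$ and stop. The probabilities of accepting an instance that is not concentrated sum to less than $\delta/2$, so this learner is PAC.

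The quantity $k_j^2+\beta k_j$ starts at $sh$ or more, and grows by a factor between two and four at each level. By (6) and Lemma 10, the test and search at level $j$ together use $O(n_b\rho(k_j^2+\beta k_j))$ readings.

For an instance in $\mathcal S_k$, let $k_*$ be the first level that is at least $k$, or the last level if there is none. The learner goes at least $i$ levels past $k_*$ with probability at most $16^{-i}$. Its expected reading cost is therefore $O(n_b\rho F(k_*))$. With $k_1=\lceil k_0\rceil$ we have $F(k_*)=O(F(k))$ for every $k$. This gives the simultaneous bound.

For a prescribed $k$, take instead $k_1=\max(k,\lceil k_0\rceil)$. Then $k_*=k_1$, so the reading bound still holds at $k$. The expected number of settings is at most
$$
CN\rho\sum_{j\ge1}16^{1-j}\big(k_j^2+s(h+j)\big)=O\big(N\rho(k^2+sh)\big).\qquad∎
$$

*Proof of the upper bound in Theorem 2.* Take $k_1=\lceil k_0\rceil$, $u=h+2H$, and the sequence (2) with $r=r_B$. Use the one-batch versions of Test and Search.

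In batch $j<B$, test every level that is at most $V_j/\beta$ and has not yet been tested, with parameter $u$. If some level accepts, run Search at the least accepted level in the next batch and stop. If no level has accepted after $B-1$ batches, run Search$(s)$. The failure probability is at most $2He^{-u}+\delta/2\le\delta$.

Fix an instance in $\mathcal S_k$ and define $k_*$ as above. Measure readings in units of $n_b\rho\log(eN)$. Suppose first that no test at level $k_*$ rejects. If batch $j\ge2$ is reached with no earlier acceptance, then $k_*$ has not been tested, so $k_*>V_{j-1}/\beta$. It follows that
$$
V_j\le r_B\max(\beta k_*,k_*^2)\le r_BF(k_*).
$$
The bound $V_1\le r_BF(k_*)$ also holds. Since the levels double, all tests together cost $O(Hsu+r_BF(k_*))$. A search following an acceptance uses a level at most $k_*$ and costs $O(F(k_*))$. If no level accepts, Search$(s)$ costs $O(s^2)=O(V_B)=O(r_BF(k_*))$.

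A rejection at level $k_*$ has probability at most $e^{-u}\le s^{-2}$, and every path costs $O(Hsu+s^2)$. Since $Hsu\le3H^2sh$ and $F(k_*)=O(F(k))$, the expected cost is $O((r_B+H^2)F(k))$ in these units. ∎

## 6. Discussion

Under (1), the worst-case setting cost of [1] can be reduced on sparser instances by a factor of order $s/h$, and by no more. Two batches achieve this saving for all $k$, up to logarithms. To see this, apply Theorem 2 at capacity one, where $r_2=1$ and each reading uses at most one setting. The polynomial dependence on the number of batches is therefore specific to readings.

Wide queries reduce the readings needed to choose labels, but they do not reduce the term $m\rho sk$. Once $\beta$ passes $\sqrt{sh}$, that term dominates for $sh/\beta<k<\beta$. Across this range the affordable budget can grow only geometrically from one batch to the next. This produces the change in Corollary 3 from a bounded number of batches to order $\log s/\log\log s$.

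Three questions remain. The powers of $H$ in our lower bounds have not been optimized, and they conceal any iterated logarithms. The optimal costs when (1) fails are not determined here. Our results also do not address the polynomial-time question that [1] leaves open at $\rho s^2=1$.

## References

[1] Y. Peng, Q. Yang, Feedback rounds and query costs in sparse product pure exploration, arXiv:2611.33245 (2026).

[2] A. Carpentier, N. Verzelen, Adaptive estimation of the sparsity in the Gaussian vector model, Ann. Statist. 47 (2019) 93–126.

[3] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[4] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith, Strong lower bounds for approximating distribution support size and the distinct elements problem, SIAM J. Comput. 39 (2009) 813–842.

[5] Y. Wu, P. Yang, Polynomial methods in statistical inference: theory and practice, Found. Trends Commun. Inf. Theory 17 (2020) 402–586.

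[6] R. Nickl, S. van de Geer, Confidence sets in sparse regression, Ann. Statist. 41 (2013) 2852–2876.

[7] Y. Zhu, J. Katz-Samuels, R. Nowak, Near instance optimal model selection for pure exploration linear bandits, AISTATS (2022), arXiv:2109.05131.

[8] A. Maiti, Y. Xu, K. Jamieson, On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits, arXiv:2605.15663 (2026).

[9] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg, Batched bandit problems, Ann. Statist. 44 (2016) 660–681.

[10] Z. Gao, Y. Han, Z. Ren, Z. Zhou, Batched multi-armed bandits problem, NeurIPS (2019).

[11] A. Tuynman, R. Degenne, The batch complexity of bandit pure exploration, arXiv:2502.01425 (2025).

[12] E. Even-Dar, S. Mannor, Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, J. Mach. Learn. Res. 7 (2006) 1079–1105.

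[13] I. Rejwan, Y. Mansour, Top-$k$ combinatorial bandits with full-bandit feedback, ALT (2020).

[14] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[15] K. Joag-Dev, F. Proschan, Negative association of random variables, with applications, Ann. Statist. 11 (1983) 286–295.

[16] D. Dubhashi, D. Ranjan, Balls and bins: a study in negative dependence, Random Structures Algorithms 13 (1998) 99–124.
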